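# A Short Proof of the Convergence Bound for Block Adaptive Signum, and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary convergence proof for **Block Adaptive Signum (BAS)**, the optimizer of Zhou et al. (2026). It yields their main inequality, with their constants, for every dimension, every block partition and all $\beta_2\ge\beta_1$, provided $\beta_1\le 0.998$. It also covers larger $\beta_1$ outside one explicit parameter window. We do not prove the unrestricted statement, because **that statement is false**: we construct a three-dimensional counterexample inside the window. For all parameters, our proof gives a corrected bound with one additional term, a smaller prefactor and no factor $1/\epsilon$. The $\mathcal O(1/\sqrt T)$ rate to an $\mathcal O(\sqrt{1-\beta_1})$ neighborhood of stationarity therefore holds without restriction.

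## 1. Introduction

BAS moves each block of parameters along the sign of its momentum, with one Adam-style scale per block. Theorem 3.4 of Zhou et al. (2026) bounds the average of $\mathbb E\|\nabla f(x^t)\|_1^2$ under smoothness, bounded gradients and bounded noise variance. We call this inequality the *published bound*. Theirs is the only proof of it that we know.

That proof works block by block. It bounds the loss from incorrect signs, replaces the momentum by the gradient in each scale, removes each denominator by a conditional Jensen inequality, and recombines the blocks. The removal of the denominators has a gap, because the second-moment estimate is correlated with the gradient (Remark 3.7).

We pair the update with the *momentum* instead of the gradient. All signs then agree, and Cauchy–Schwarz followed by AM–GM removes all the denominators at once, before any expectation is taken. The correlation remains as a single scalar term, which we bound directly.

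Our contributions are the following.

- **A short proof.** One pathwise inequality and two elementary lemmas give a corrected bound for all parameters. Its leading prefactor is at most $\sqrt{dN}(G+\epsilon)$, in place of $dN(G+\epsilon)$. Here $d$ is the dimension, $N$ is the number of blocks, and $G^2$ bounds the second moment of the stochastic gradient.
- **The published bound.** The corrected bound implies the published one outside a window that is empty unless $N\ge2$ and $1-\beta_1<d^{-5}N^{-4}$. This includes every experimental setting of Zhou et al.
- **A counterexample.** For $(d,N)=(3,2)$, the published bound fails throughout the window, up to constant factors in its two endpoints.

**Paper Organization.** Section 2 recalls the method and Section 3 states the results. Appendix A discusses related work. Appendix B is the complete convergence proof. Appendix C gives the counterexample, which that proof does not use.

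## 2. The Method

### 2.1. Problem Setup

The task is to minimize $f:\mathbb R^d\to\mathbb R$ from stochastic gradients $g^t=\nabla f(x^t)+\zeta^t$.

**Notation.** The coordinates form $N$ blocks, indexed by $\mathbf i$, of sizes $d_{\mathbf i}$. The parameters satisfy $\eta,\epsilon>0$ and $0\le\beta_1\le\beta_2<1$. We write $\bar\beta_j=1-\beta_j$.

### 2.2. The BAS Update

As in the analysis of Zhou et al., there is no weight decay or bias correction. Start from a fixed $x^0$, with $m^0=0$ and $v^0=0$. For $t\ge1$,

$$m^t=\beta_1m^{t-1}+\bar\beta_1g^t,\qquad v_{\mathbf i}^t=\beta_2v_{\mathbf i}^{t-1}+\bar\beta_2\|g_{\mathbf i}^t\|_2^2 .$$

For $t\ge0$,

$$x^{t+1}=x^t-\eta u^t,\qquad u^t_{\mathbf i}=\frac{\|m_{\mathbf i}^t\|_2}{\sqrt{v_{\mathbf i}^t}+\epsilon}\,\mathrm{Sign}(m_{\mathbf i}^t).$$

## 3. Convergence Analysis

We use the assumptions of Zhou et al. Smoothness has its usual meaning, which is also the one used in their Lemma C.3.

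**Assumption 3.1** (Smoothness). The gradient $\nabla f$ is $L$-Lipschitz in the Euclidean norm, and $f\ge f^*$.

**Assumption 3.2** (Bounded Variance). The vectors $\zeta^t$ are independent, with $\mathbb E\zeta^t=0$ and $\mathbb E\|\zeta^t\|_2^2\le\sigma^2$.

**Assumption 3.3** (Bounded Gradient). For some $C_g>0$, we have $\|\nabla f\|_1\le C_g$ everywhere.

Put $\Delta_f=f(x^0)-f^*$ and

$$C_\alpha=\sqrt{\bar\beta_1/\bar\beta_2},\qquad G=\sqrt{C_g^2+\sigma^2},\qquad C_{total}=dN(G+\epsilon),$$

$$\mathcal D=\frac{\Delta_f}{\eta T}+\frac{Ld}{2}C_\alpha^2\eta,\qquad \mathcal E=\frac{C_g}{T\bar\beta_1}+\frac{Ld\eta C_\alpha}{\bar\beta_1}+\sigma\sqrt{d\bar\beta_1}.$$

The published bound is

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|_1^2\le C_{total}\big[\mathcal D+(2C_\alpha+C_g/\epsilon)\,\mathcal E\big].\tag{$\star$}$$

Our bound uses two more constants:

$$K=\sqrt d\,(G+\sqrt N\epsilon),\qquad \Gamma=\min\Big\{\sigma,\ \frac{\mu Ld\eta}{\bar\beta_2}\Big\},$$

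where $\mu=1$ if $N=1$ and $\mu=C_\alpha$ otherwise.

**Theorem 3.4.** *Under Assumptions 3.1–3.3, for all $\beta_1\le\beta_2$ and $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|_1^2\le K\mathcal D+(KC_\alpha+2C_g)\,\mathcal E+C_g\Gamma.\tag{1}$$

*Consequently $(\star)$ holds, except possibly when*

$$N\ge2\qquad\text{and}\qquad dN<C_\alpha<\frac1{dN\sqrt{d\bar\beta_1}}.\tag{2}$$

*In particular, $(\star)$ holds whenever $\beta_1\le0.998$.*

The rate follows for all parameters, including those in (2).

**Corollary 3.5.** *Under the same assumptions, with $\eta=1/\sqrt T$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|_1^2\le\frac{C_1}{\sqrt T}+(KC_\alpha+2C_g)\,\sigma\sqrt{d\bar\beta_1},$$

*where $C_1$, given in Appendix B, does not depend on $T$. The last term is no larger than the neighborhood constant in Corollary 3.5 of Zhou et al.*

An exception of the form (2) cannot be avoided.

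**Theorem 3.6.** *Let $d=3$, with two blocks of sizes $1$ and $2$. For every $\kappa\ge1$ there is a $\Lambda$ with the following property. Whenever*

$$\Lambda\le C_\alpha\le\frac1{\Lambda\sqrt{\bar\beta_1}},\tag{3}$$

*there are $\eta,\epsilon,T,x^0$ and a problem satisfying Assumptions 3.1–3.3 for which the left side of $(\star)$ exceeds $\kappa$ times the right side.*

For example, (3) holds when $\bar\beta_1=\Lambda^{-4}$ and $\bar\beta_2=\Lambda^{-6}$.

*Remark* 3.7 (The gap). To bound their quantity $\Phi_{\mathbf i}^t$ from below, Zhou et al. use $\mathbb E[\sqrt{v^t_{\mathbf i}}\mid x^t]\le G$. Their Lemma C.2 gives only the unconditional bound $\mathbb Ev^t\le G^2$. Since $x^t$ and $v^t$ depend on the same past noise, the conditional bound does not follow. The term $C_g\Gamma$ in (1) accounts for this dependence.

## 4. Conclusion and Future Work

Pairing the update with the momentum reduces the analysis of BAS to one pathwise inequality. This proves the published bound outside the window (2), and a corrected bound everywhere.

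**Limitations and Future Work.** We have not decided $(\star)$ at every point of (2). The counterexample uses a block of size two, and noise whose law varies with time, as Assumption 3.2 permits. It does not settle the window for singleton blocks or for identically distributed noise.

# A. Related Works

## A.1. Sign Methods with Momentum

Balles & Hennig (2018) interpret Adam as a scaled sign method, and Peng et al. (2025) base a convergence proof on this view. Splitting the momentum error into initialization, drift and noise follows Cutkosky & Mehta (2020). The estimates in our Lemma B.1 are not new. They appear in Zhou et al. (2026), chiefly as Lemmas C.3 and C.4, and we reprove them here.

## A.2. Adaptive Denominators

Défossez et al. (2022) bound the expected squared gradient of Adam when the stochastic gradients are almost surely bounded. Without that assumption, their method controls a $4/3$ moment. Li & Lin (2024) remove the denominators by Cauchy–Schwarz in expectation, which controls $\mathbb E\|\nabla f\|_1$. Our inequality (5) is a pathwise version of that step. Jin et al. (2026a;b) obtain squared-gradient bounds for Adam with $\beta_2=1-1/T$ through stopping times. The summation by parts in Lemma B.2 is related to the telescoping of $\|\nabla f\|^2/\sqrt v$ in Wang et al. (2023).

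## A.3. Hard Instances

Kim (2026) and Jin et al. (2026a;b) use rare spikes to inflate the denominator. Kim (2026) and Jin et al. (2026b) also use rare compensating values to center the noise. We borrow both devices, along with the continuous-time scaling studied by Ma et al. (2020), among others. Our construction adds a second block that records the spikes and steers the iterate accordingly.

# B. Convergence Proof

Write

$$h^t=\nabla f(x^t),\qquad a_t=\|h^t\|_1,\qquad e^t=m^t-h^t,\qquad V_t=\sum_{\mathbf i}v^t_{\mathbf i},$$

and let $\operatorname{avg}[Z_t]=\frac1T\sum_{t=0}^{T-1}\mathbb EZ_t$. The two lemmas are proved after the main argument.

**Proof of Theorem 3.4.** Fix $t$ and omit it from the notation. By Cauchy–Schwarz,

$$W:=\sum_{\mathbf i}\sqrt{d_{\mathbf i}}\,(\sqrt{v_{\mathbf i}}+\epsilon)\le\sqrt d\,(\sqrt V+\sqrt N\epsilon)=K+\sqrt d\,(\sqrt V-G),\tag{4}$$

$$\langle m,u\rangle=\sum_{\mathbf i}\frac{\|m_{\mathbf i}\|_2\|m_{\mathbf i}\|_1}{\sqrt{v_{\mathbf i}}+\epsilon}\ge\sum_{\mathbf i}\frac{\|m_{\mathbf i}\|_1^2}{\sqrt{d_{\mathbf i}}\,(\sqrt{v_{\mathbf i}}+\epsilon)}\ge\frac{\|m\|_1^2}{W}.\tag{5}$$

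Hence, by AM–GM,

$$K\langle m,u\rangle+\frac{a^2W}{K}\ge2a\|m\|_1\ge2a^2-2C_g\|e\|_1 .$$

Insert (4) and $\langle m,u\rangle\le\langle h,u\rangle+\|u\|_\infty\|e\|_1$. This gives the pathwise inequality

$$a^2\le K\langle h,u\rangle+\big(K\|u\|_\infty+2C_g\big)\|e\|_1+\frac{\sqrt d}{K}\,a^2(\sqrt V-G).\tag{6}$$

Now average. Lemma B.1 bounds the first two terms by $K\mathcal D+(KC_\alpha+2C_g)\mathcal E$. Since $K\ge\sqrt d\,G$, Lemma B.2 bounds the third by $C_g\Gamma$. This proves (1).

To compare (1) with $(\star)$, note that $K\le C_{total}$. Since $G\ge C_g$, $C_\alpha\ge1$ and $\epsilon+C_g^2/\epsilon\ge2C_g$, we also have

$$C_{total}(C_\alpha+C_g/\epsilon)\ge dNC_\alpha C_g+2C_g.\tag{7}$$

So (1) implies $(\star)$ whenever $\Gamma\le dNC_\alpha\mathcal E$. Because

$$C_\alpha\mathcal E\ge\frac{Ld\eta}{\bar\beta_2}+\sigma C_\alpha\sqrt{d\bar\beta_1},$$

this holds if $\mu\le dN$ or if $dNC_\alpha\sqrt{d\bar\beta_1}\ge1$. Both conditions fail only in case (2). Finally, (2) forces $\bar\beta_1<d^{-5}N^{-4}\le2^{-9}<0.002$. $\square$

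**Lemma B.1** (Standard Estimates). *We have $\|u^t\|_\infty\le C_\alpha$, $\ \operatorname{avg}[\langle h^t,u^t\rangle]\le\mathcal D$, and $\operatorname{avg}[\|e^t\|_1]\le\mathcal E$.*

*Proof.* Jensen's inequality and $\beta_1\le\beta_2$ give

$$\|m^t_{\mathbf i}\|_2^2\le\bar\beta_1\sum_{k=1}^t\beta_1^{t-k}\|g^k_{\mathbf i}\|_2^2\le C_\alpha^2v_{\mathbf i}^t,\tag{8}$$

which proves the first claim. The second follows by summing the smoothness inequality

$$\eta\langle h^t,u^t\rangle\le f(x^t)-f(x^{t+1})+\tfrac L2\eta^2dC_\alpha^2.$$

For the third, smoothness gives

$$\|h^{t+1}-h^t\|_1\le Ld\eta\|u^t\|_\infty\le Ld\eta C_\alpha,\tag{9}$$

and the definition of $m^t$ gives

$$e^t=-\beta_1^th^t+\bar\beta_1\sum_{k=1}^t\beta_1^{t-k}(h^k-h^t)+\bar\beta_1\sum_{k=1}^t\beta_1^{t-k}\zeta^k .\tag{10}$$

In $\ell_1$ norm, the first term averages to at most $C_g/(T\bar\beta_1)$. The second is at most $Ld\eta C_\alpha/\bar\beta_1$, by (9) and $\bar\beta_1\sum_jj\beta_1^j\le1/\bar\beta_1$. The third has expected squared Euclidean norm at most $\sigma^2\bar\beta_1^2/(1-\beta_1^2)\le\sigma^2\bar\beta_1$, so its expected $\ell_1$ norm is at most $\sigma\sqrt{d\bar\beta_1}$. $\square$

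**Lemma B.2** (Correlation Term). *We have $\operatorname{avg}[a_t^2(\sqrt{V_t}-G)]\le GC_g\Gamma$.*

*Proof.* By the triangle inequality,

$$\sqrt{V_t}\le C_g+\Big(\bar\beta_2\sum_{k=1}^t\beta_2^{t-k}\|\zeta^k\|_2^2\Big)^{1/2}.$$

The last term has mean at most $\sigma$. As $a_t\le C_g\le G$, this gives the bound $GC_g\sigma$.

For the other bound, note that $\|g^t\|_2^2$ has conditional mean at most $G^2$ given $\zeta^1,\dots,\zeta^{t-1}$, and that these vectors determine $a_t$. Also, $\bar\beta_2(V_t-\|g^t\|_2^2)=\beta_2(V_{t-1}-V_t)$. Summing by parts with $V_0=0$, and then using (9), we get

$$\begin{aligned}\bar\beta_2\,\mathbb E\sum_{t=0}^{T-1}a_t^2(V_t-G^2)&\le\beta_2\,\mathbb E\sum_{t=1}^{T-1}a_t^2(V_{t-1}-V_t)\\&\le\beta_2\,\mathbb E\sum_{t=0}^{T-2}(a_{t+1}^2-a_t^2)V_t\le2C_gLd\eta\sum_{t=0}^{T-2}\mathbb E\big[\|u^t\|_\infty V_t\big].\end{aligned}$$

Each expectation on the right is at most $\mu G^2$. For $N\ge2$, this follows from $\|u^t\|_\infty\le C_\alpha$ and $\mathbb EV_t\le G^2$. For $N=1$, use $\|u^t\|_\infty V_t\le\|m^t\|_2\sqrt{V_t}$ and Cauchy–Schwarz, since the first inequality in (8) gives $\mathbb E\|m^t\|_2^2\le G^2$.

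Finally, $\sqrt V-G\le(V-G^2)/(2G)$ yields the bound $GC_g\,\mu Ld\eta/\bar\beta_2$. $\square$

**Proof of Corollary 3.5.** Substitute $\eta=T^{-1/2}$ in (1) and use $T^{-1}\le T^{-1/2}$. The inequality follows with

$$C_1=K\Big(\Delta_f+\frac{Ld}2C_\alpha^2\Big)+(KC_\alpha+2C_g)\frac{C_g+LdC_\alpha}{\bar\beta_1}+\frac{\mu C_gLd}{\bar\beta_2}.$$

The neighborhood constant of Zhou et al. is $C_{total}(2C_\alpha+C_g/\epsilon)\sigma\sqrt{d\bar\beta_1}$. It is at least ours, by (7) and $K\le C_{total}$. $\square$

# C. Counterexample

We prove Theorem 3.6. In this appendix, points of $\mathbb R^3$ are written $(x,y,z)$, and the blocks are $\{x\}$ and $\{y,z\}$.

The idea is as follows. For a fraction of about $M^{-2}$ of the time, a noise spike has raised the first denominator to about $M$. The objective presents slope $1$ only at those times. The mean squared gradient is then of order $M^{-2}$, while $f$ decreases at a rate of order $M^{-3}$. To arrange this, $y$ acts as a clock and $z$ records the spikes.

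## C.1. Parameters

Write $b=\bar\beta_1$ and $c=\bar\beta_2$. Under (3), letting $\Lambda\to\infty$ forces

$$c/b\to0,\qquad b/\sqrt c\to0,\qquad\text{and hence}\qquad b,c\to0.\tag{11}$$

We fix $M,n,R,\epsilon$ and the objective before taking this limit. The symbols $o(\cdot)$ and $O(\cdot)$ refer to (11), and their constants may depend on these fixed choices.

Let $M=10^4\kappa$ and $\delta=M^{-2}$. Define the finite set of *histories*

$$\Omega=\Big\{(\omega_0,\dots,\omega_{n-1})\in\mathbb Z_{\ge0}^n:\ \sum_k\omega_k\le2\delta n,\quad\#\{k:\omega_k>0\}\ge\delta n/2\Big\}.$$

Choose $n\ge M^6$ so large that a vector of $n$ independent Poisson$(\delta)$ variables lies in $\Omega$ with probability at least $3/4$. The law of large numbers allows this, since $1-e^{-\delta}>\delta/2$. Put

$$S=3n,\qquad\ell=6\delta n/M,\qquad\eta=c,\qquad T=\lfloor S/c\rfloor.$$

Step $t$ takes place at time $s=ct$. Period $k\in\{0,\dots,n-1\}$ consists of a *noise phase* $(3k,3k+1]$, a *write phase* $(3k+1,3k+2]$ and an *active phase* $(3k+2,3k+3]$. The entry $\omega_k$ will count the spikes in period $k$.

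## C.2. The Objective

**One function for each history.** Fix a smooth $p:\mathbb R\to[0,1]$ with support in $(2,3)$ and $\int p^2\ge1/2$. For $\omega\in\Omega$ and $\epsilon\in(0,1]$, define

$$p_\omega(s)=\sum_{k:\,\omega_k>0}p(s-3k),\qquad w_\omega(s)=\int_0^se^{\tau-s}p_\omega(\tau)^2\,d\tau+M^2\!\!\sum_{k:\,3k+1\le s}\!\!\omega_ke^{3k+1-s},$$

$$X_\omega(s)=\int_0^s\frac{p_\omega}{\sqrt{w_\omega}+\epsilon},\qquad F_\omega(s)=\int_0^sX_\omega\,p_\omega'.$$

Near the support of $p_\omega$, the function $w_\omega$ is smooth and $\sqrt{w_\omega}\ge M/3$. Thus $X_\omega$ is smooth and $0\le X_\omega\le\ell$. Integration by parts gives $F_\omega=X_\omega p_\omega-\int_0^sp_\omega X_\omega'$, so $|F_\omega|\le\ell$.

Choose a smooth $\psi$ with $\psi(x)=x$ on $[-\ell,\ell]$, and with $|\psi|\le2\ell$, $|\psi'|\le1$ and $|\psi''|\le2/\ell$ everywhere. Set

$$\Phi_\omega(x,s)=F_\omega(s)-p_\omega(s)\psi(x).$$

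By construction, $\nabla\Phi_\omega(X_\omega(s),s)=(-p_\omega(s),0)$.

**Gluing the functions.** Let

$$H_k(\omega)=\sum_{j\le k}\omega_j(2n)^{-j-1}\in[0,\tfrac12],\qquad I_\omega=\bigcup_k\,[3k+1,\ 3k+1+H_k(\omega)].$$

Let $Z_\omega(s)$ be the length of $I_\omega\cap(-\infty,s]$, and put $r=(2n)^{-n}/8$.

Suppose that $\omega$ and $\omega'$ first differ at $k$, with $\omega_k>\omega_k'$. For $s\le3k+2$, we have $\Phi_\omega(\cdot,s)=\Phi_{\omega'}(\cdot,s)$. For $j\ge k$,

$$H_j(\omega)-H_j(\omega')\ge(2n)^{-k-1}-n(2n)^{-k-2}\ge4r,$$

so $Z_\omega(s)-Z_{\omega'}(s)\ge4r$ for $s\ge3k+2$. Therefore

$$|Z_\omega(s)-Z_{\omega'}(s)|<4r\quad\Longrightarrow\quad\Phi_\omega(\cdot,s)=\Phi_{\omega'}(\cdot,s).\tag{12}$$

Define the tubes

$$\mathcal T_\omega=\{(s,z):-1\le s\le S+1,\ |z-Z_\omega(s)|\le r\}.$$

Take a smooth partition of unity $\chi_\omega\ge0$, with compact supports in the open sets $\{|z-Z_\omega(s)|<2r\}$. Its sum is at most $1$ everywhere and equals $1$ on all the tubes. Put

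$$\Phi(x,s,z)=\sum_{\omega\in\Omega}\chi_\omega(s,z)\,\Phi_\omega(x,s).$$

By (12), $\Phi=\Phi_\omega$ on $\mathbb R\times\mathcal T_\omega$. Globally, $|\Phi|\le3\ell$, $|\partial_x\Phi|\le1$ and $|\partial_x^2\Phi|\le2/\ell$. Also, $\Phi=0$ for $s\le2$. All first and second derivatives of $\Phi$ are bounded uniformly in $\epsilon\in(0,1]$, because the $\chi_\omega$ do not depend on $\epsilon$ and $\sqrt{w_\omega}\ge M/3$ on the support of $p_\omega$.

**The clock.** For $R\ge1$, solve

$$\nu'=-\nu+q^2,\qquad\nu(0)=0,\qquad q=R\big(1+\max\{1,\sqrt\nu\}\big)$$

on $[0,S]$. The right side is Lipschitz in $\nu$, so the solution exists and $q$ is Lipschitz in $s$. Moreover, $\nu$ is increasing and $\nu(1/3)\ge1$.

Define $Y$ by $Y'=q/(\sqrt\nu+1)$ and $Y(1)=R$. Then $R\le Y'\le2R$. For $s\ge1/3$ we have $Y(s)=Rs$, and for $s\le1/3$ we have $|Y(s)|\le R/3$. Choose a compactly supported $\varphi$ with Lipschitz derivative such that $\varphi'(Y(s))=-q(s)$ on $[0,S]$. It does not depend on $\epsilon$.

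The objective is

$$f(x,y,z)=\Phi(x,y/R,z/R)+\epsilon\varphi(y),$$

and the starting point is $(0,Y(0),0)$. Choose $R$ large and then $\epsilon$ small. Assumptions 3.1 and 3.3 then hold with

$$C_g=2,\qquad L=3/\ell,\qquad\Delta_f\le4\ell.$$

When $(y/R,z/R)\in\mathcal T_\omega$, the objective equals $f_\omega(x,y)=\Phi_\omega(x,y/R)+\epsilon\varphi(y)$. For $s\in[0,S]$,

$$\nabla f_\omega(X_\omega(s),Y(s))=-(p_\omega(s),\ \epsilon q(s)).\tag{13}$$

## C.3. The Noise

All random choices below are independent. Let $k(t)$ be the period containing $ct$. Let $B_t$ be Bernoulli$(c\delta)$ in noise phases and $0$ otherwise. Let $\gamma_t$ equal $1$ with probability $1-c^2$, and $1-c^{-2}$ otherwise. Then $\mathbb E\gamma_t=0$ and $\mathbb E\gamma_t^2\le c^{-2}$.

Define $J_0=0$ and, for $t\ge1$,

$$J_t=\sum_{j=1}^tB_j(2n)^{-k(j)-1}-\theta_t,\qquad\theta_t=\begin{cases}-1&t\text{ even},\\ ct-3k(t)-1&t\text{ odd, in a write phase},\\ 1&\text{otherwise.}\end{cases}$$

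With a fair random sign at each step, set

$$\zeta_x^t=\pm B_t\,\frac{Me^{(3k(t)+1-ct)/2}}{\sqrt c},\qquad\zeta_y^t=0,\qquad\zeta_z^t=-c^2\beta_1^t(J_t-J_{t-1})\gamma_t .$$

The increment $J_t-J_{t-1}$ depends only on $B_t$ and has absolute value at most $3$. So the $\zeta^t$ are independent and centered, with $\mathbb E\|\zeta^t\|_2^2\le e+9c^2$. For large $\Lambda$, Assumption 3.2 holds with $\sigma=2$.

Let $\omega_k$ be the sum of the $B_t$ in period $k$. Let $\mathcal G$ be the event that $\omega\in\Omega$ and $\gamma_1=\dots=\gamma_T=1$. The counts converge in law to independent Poisson$(\delta)$ variables, and $Tc^2\to0$. Hence $\Pr(\mathcal G)\ge1/2$ for large $\Lambda$.

## C.4. The Trajectory

**Lemma C.1.** *Uniformly over $t\le T$ and outcomes in $\mathcal G$,*

$$(x^t,y^t,z^t)=\big(X_\omega(ct),\ Y(ct),\ RZ_\omega(ct)\big)+o(1).$$

*Proof.* Fix an outcome in $\mathcal G$. First run BAS with this noise on $f_\omega$, regarded as constant in $z$. Then

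$$m_z^t=-bc^2\beta_1^tJ_t.\tag{14}$$

For any sequence $P=(P^j)$ in $\mathbb R^2$, form the moments from the gradients $(\nabla f_\omega(P^j),0)+\zeta^j$, and put

$$U^t(P)=\Big(\frac{m_x^t}{\sqrt{v_{\mathbf 1}^t}+\epsilon},\ \frac{m_y^t}{\sqrt{v_{\mathbf 2}^t}+\epsilon}\Big).$$

This differs from the first two coordinates of the BAS direction by at most $|m_z^t|/\epsilon$. So the iterates $P^t=(x^t,y^t)$ satisfy

$$P^{t+1}=P^t-cU^t(P)+o(c).$$

*Stability.* Both $m^t$ and $\sqrt{v^t_{\mathbf i}}$ are $1$-Lipschitz functions of the past gradients, in the maximum over time of the Euclidean norm. The momentum is bounded, because $\nabla f_\omega$ is bounded and the at most $n$ spikes contribute $O(b/\sqrt c)$. The denominators are at least $\epsilon$. Hence, for any two sequences,

$$\|U^t(P)-U^t(\tilde P)\|_2\le C\max_{j\le t}\|P^j-\tilde P^j\|_2,\tag{15}$$

with $C$ independent of $b$, $c$ and the outcome.

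*Consistency.* Take $\tilde P^j=(X_\omega(cj),Y(cj))$. The gradients along this sequence are given by (13) and are Lipschitz in time. The decomposition (10) therefore gives

$$(m_x^t,m_y^t)=-(p_\omega(ct),\ \epsilon q(ct))+O\big(\beta_1^t+c/b+b/\sqrt c\big).$$

Since $\beta_2^{t-j}=e^{cj-ct}+o(1)$, Riemann sums give $v_{\mathbf 2}^t=\epsilon^2\nu(ct)+o(1)$. Spikes occur only where $p_\omega=0$, and each past spike in period $k$ contributes $M^2e^{3k+1-ct}+o(1)$ to $v_{\mathbf 1}^t$. So $v_{\mathbf 1}^t=w_\omega(ct)+o(1)$ in active phases. Outside active phases, $p_\omega=X_\omega'=0$. In both cases,

$$-U^t(\tilde P)=(X_\omega'(ct),\ Y'(ct))+O(\beta_1^t)+o(1).\tag{16}$$

The derivatives $X_\omega'$ and $Y'$ are uniformly continuous, and $c\sum_t\beta_1^t\le c/b=o(1)$. By (15) and (16), the errors $E_t=\max_{j\le t}\|P^j-\tilde P^j\|_2$ satisfy

$$E_t\le o(1)+Cc\sum_{j<t}E_j.$$

The discrete Grönwall inequality gives $E_T\le o(1)\,e^{CS}=o(1)$.

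*The third coordinate.* By (14)–(16) and $E_T=o(1)$,

$$z^{t+1}-z^t=c\,\big(Y'(ct)+O(\beta_1^t)+o(1)\big)\,\mathrm{Sign}(J_t).$$

Apart from $O(n)$ boundary steps, the sign is $+1$ when $ct\in I_\omega$ and alternates when $ct\notin I_\omega$. The alternating steps cancel in pairs, with total error $o(1)$. Since $Y'=R$ on $I_\omega$, we obtain $z^t=RZ_\omega(ct)+o(1)$.

Finally, $Z_\omega$ is $1$-Lipschitz and $Z_\omega(Y(s)/R)=Z_\omega(s)$. For large $\Lambda$, the point $(y^t/R,z^t/R)$ therefore stays in the interior of $\mathcal T_\omega$, where $f$ and $f_\omega$ have the same gradient. By induction on $t$, this run is also the run on $f$. $\square$

## C.5. Proof of Theorem 3.6

By Lemma C.1, (13) and $\Pr(\mathcal G)\ge1/2$, the left side of $(\star)$ is at least

$$\frac12\min_{\omega\in\Omega}\frac1S\int_0^Sp_\omega^2-o(1)\ \ge\ \frac\delta{24}-o(1).$$

On the right side, $C_{total}=6(\sqrt8+\epsilon)\le24$ and $C_\alpha=\sqrt{b/c}$. Moreover,

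$$\mathcal D\le\frac{4\ell}S+o(1),\qquad\mathcal E=O(c/b)+3L\sqrt{c/b}+O(\sqrt b).$$

By (11), $\mathcal E\to0$ and $C_\alpha\mathcal E\to3L$. Since $\epsilon$ is fixed and $n\ge M^6$, the right side of $(\star)$ is at most

$$24\Big(\frac{4\ell}S+6L\Big)+o(1)=24\Big(\frac{8\delta}M+\frac{3M}{\delta n}\Big)+o(1)\le\frac{264\,\delta}{M}+o(1).$$

The ratio of the two sides is therefore at least $M/6336-o(1)$. As $M=10^4\kappa$, it exceeds $\kappa$ once $\Lambda$ is large. $\square$
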